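# Short Descriptions of Knapsack Functions and Dominance Relations under Randomly Perturbed Profits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study knapsack problems with $n$ arbitrary positive integer weights and independent random profits whose logarithms have densities at most $\phi$. This covers small relative perturbations of any instance. For the Unbounded Knapsack Problem (UKP) we prove that, with probability at least $1-\varepsilon$, all dominated solutions are generated by $\mathrm{poly}(n,\phi,1/\varepsilon)$ minimal ones, and that one test set of this size serves every capacity. The bound does not depend on the weights. We also give a hybrid of dynamic programming and branch-and-bound for the 0/1, bounded and unbounded problems. With the same probability, it computes an exact compressed description of the optimal solutions for all capacities, using a number of operations polynomial in the input length, $\phi$ and $1/\varepsilon$. The number of optimal states may still be exponential. The description yields the exact periodicity level, which is $\Sigma_2^p$-hard to compute in the worst case. The bound on test sets fails with two constraints.

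*Key words:* Knapsack problem, Dominance, Periodicity, Test sets, Dynamic programming, Branch and bound, Smoothed analysis

## 1 Introduction

A knapsack instance has $n$ item types. Type $i\in I=\{1,\dots,n\}$ has an integer *weight* $w_i$, a *profit* $p_i>0$ and a *ratio* $r_i=p_i/w_i$, and $u_i\ge1$ copies of it are available. We number the items so that $1\le w_1\le\dots\le w_n$. The *knapsack function* is

$$f(y)=\max\{\mathbf{px} : \mathbf{wx}\le y,\ \mathbf 0\le\mathbf x\le\mathbf u,\ \mathbf x\in Z^n\},\qquad y=0,1,2,\dots \tag{1}$$

The problem is *bounded* if all $u_i$ are finite, *0/1* if they all equal 1, and *unbounded* (UKP) if they are all infinite.

Since Gilmore and Gomory [8], exact algorithms for UKP have relied on dominance and periodicity. Poirriez, Yanev and Andonov [14] combined these properties with bounds in one solver. Its success led them to ask whether hard UKP instances really exist, and they found some by taking large coefficients and many undominated items. Becker and Buriol [3] later unified the known dominances as dominance between solutions, and noted that no algorithm exploits this relation in full.

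Two questions lie behind this work. How many exchange rules are needed to solve an instance for every capacity? Can the knapsack function, and in particular its periodicity level, be found without passing through all its optimal states?

The worst-case answers are discouraging. Two items can require a number of rules exponential in the input length (Example 2). The *periodicity level* $y^*$ is the last capacity at which no optimal solution contains the *best item*, that is, the lightest item of greatest ratio. If $\mathbf p=\mathbf w$ and the weights have greatest common divisor 1, then $y^*=F+w_1$, where $F$ is their Frobenius number. Computing $F$ is $\Sigma_2^p$-hard [12,16].

We show that neither difficulty survives a small relative perturbation of the profits.

**Definition 1** *Let $\phi\ge1$. The profits are **$\phi$-smooth** if they are independent and each $\ln p_i$ has a density bounded by $\phi$.*

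For example, multiplying arbitrary profits by independent factors uniform in $[1,1+\sigma]$ gives $\phi=1+1/\sigma$. Independent profits in $(0,1]$ with densities at most $\phi$, the usual model of smoothed analysis, are also $\phi$-smooth.

Fix any weights and bounds, and draw $\phi$-smooth profits. Each of the following holds with probability at least $1-\varepsilon$.

- In the bounded and unbounded problems, a description of the optimal solutions for all capacities can be computed in a number of operations polynomial in the input length, $\phi$ and $1/\varepsilon$ (Theorem 2). It gives the number of optimal states in any interval, the largest integrality gap and, for UKP, the exact value of $y^*$ (Corollary 1).
- UKP has only $\mathrm{poly}(n,\phi,1/\varepsilon)$ minimal dominated solutions, and it has a test set of this size. Both can be computed within a polynomial bound of the kind above (Theorem 3).

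The capacity may therefore be chosen after the profits are revealed. Polynomial dependence on $1/\varepsilon$ follows the definition of polynomial smoothed complexity in [6].

The closest earlier work is that of Beier and Vöcking [5]. They proved a polynomial bound on the expected number of optimal states of a 0/1 knapsack with random profits. Beier, Röglin, Rösner and Vöcking [4] sharpened the bound and extended it to integer variables; see [6,15] for general integer programs. These bounds measure the noise against the *largest* coefficient, and they grow with the range of the variables. Under relative perturbations, a model proposed by Spielman and Teng [18], the number of optimal states can be exponential (Example 1). A different quantity must then be counted.

Short descriptions of all optimal solutions are known when the number of variables is fixed, through the generating functions of Barvinok and Woods [2]; see Hoşten and Sturmfels [9]. Test sets were studied by Scarf [17] and Thomas [19]. We know of no earlier polynomial smoothed bound on their size for general UKP.

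Section 2 collects elementary properties. Section 3 proves the probabilistic bound behind both main results. Section 4 describes the algorithm, and Section 5 counts the dominance relations. Section 6 shows the limits of these results, and Section 7 concludes.

## 2 A summary of dominance relations and bounds

For $J\subseteq I$, let $f^J$ be the knapsack function of the items in $J$. We write $[j,i]=\{j,\dots,i\}$ and denote the unit vectors by $\mathbf e_i$.

Almost surely $\mathbf{pz}\ne0$ for every nonzero integer vector $\mathbf z$, and we assume this throughout. The ratios are then distinct, and each capacity $y$ has a unique optimal solution $\mathbf x^J(y)$. The superscript $[1,i]$ is shortened to $i$, and the superscript $I$ is omitted.

Definition 1 gives

$$\Pr[t\le p_i\le t+\eta]\le\phi\eta/t\qquad(t>0,\ \eta\ge0). \tag{2}$$

The same holds for every fixed positive multiple of $p_i$.

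### 2.1 Dominances

This subsection concerns UKP. A solution $\mathbf z$ **dominates** $\mathbf x$ if $\mathbf{wz}\le\mathbf{wx}$ and $\mathbf{pz}>\mathbf{px}$. The undominated solutions on $J$, or **optimal states**, form the set $P^J=\{\mathbf x^J(y):y\ge0\}$. Weight and profit order this set in the same way. Two states $\mathbf x,\mathbf x'$ with $\mathbf{wx}<\mathbf{wx}'$ are consecutive exactly when no solution on $J$ is both lighter than $\mathbf x'$ and more profitable than $\mathbf x$.

Let $\mathcal M$ be the set of componentwise minimal dominated solutions on $I$. A solution is dominated exactly when it contains a member of $\mathcal M$. Collective and threshold dominance [1,14] describe the members of the form $\mathbf e_i$ and $\alpha\mathbf e_i$. Let $\mathcal S$ be the set of differences $\mathbf x'-\mathbf x$ of consecutive states of $P^I$.

A set $T\subset Z^n$ is a **test set** if, for every capacity and every feasible nonoptimal $\mathbf x$, some $\mathbf z\in T$ makes $\mathbf x+\mathbf z$ feasible and more profitable.

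**Lemma 1** *In UKP the following hold.*

*(a) If $\mathbf x\in P^J$, $\mathbf 0\le\mathbf v\le\mathbf x$, and $\mathbf v$ is supported in $J'\subseteq J$, then $\mathbf v\in P^{J'}$.*

*(b) If $\mathbf z$ dominates $\mathbf m\in\mathcal M$, their supports are disjoint.*

*(c) $T=\mathcal S\cup\{\mathbf x(\mathbf{wm})-\mathbf m:\mathbf m\in\mathcal M\}$ is a test set.*

**Proof:** (a) A solution dominating $\mathbf v$ could replace it inside $\mathbf x$.

(b) Removing a common item would contradict minimality.

(c) A dominated solution contains some $\mathbf m\in\mathcal M$, which can be replaced by $\mathbf x(\mathbf{wm})$. A feasible solution that is undominated but not optimal can be replaced by the next state. ∎

### 2.2 Bounds and periodicity

For an integer $K\ge2$, call a set of items **$K$-separated** if, within it, $r_l<r_b$ implies $r_l\le(1-1/K)r_b$. A pair violates this only if $|\ln r_l-\ln r_b|<2/K$, which has probability at most $4\phi/K$. Hence

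$$\Pr[I\text{ is not }K\text{-separated}]\le2n^2\phi/K. \tag{3}$$

The next two lemmas are quantitative forms of the classical reduction and periodicity arguments [8,11].

In the bounded problem, let $\xi^J(y)$ be the optimal solution of the linear relaxation. It packs the items in order of decreasing ratio. The **corners** of $J$ are $0$ and the capacities at which it exhausts an item. Between adjacent corners only one coordinate varies, that of the **critical item**. Beyond the last corner, both $\xi^J$ and $\mathbf x^J$ take all items of $J$.

**Lemma 2** *Let $J$ be bounded and $K$-separated. Let $\beta<\beta'$ be adjacent corners, with critical item $b$.*

*(a) For $y\in[\beta,\beta']$ and $l\in J$, we have $w_l|x^J_l(y)-\xi^J_l(y)|<Kw_b$.*

*(b) If $y$ and $y-w_b$ lie in $[\beta+Kw_b,\beta'-Kw_b]$, then $\mathbf x^J(y)=\mathbf x^J(y-w_b)+\mathbf e_b$.*

**Proof:** Put $\mathbf x=\mathbf x^J(y)$ and $\xi=\xi^J(y)$. Rounding $\xi$ down loses less than $p_b$, so

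$$p_b>\mathbf p\xi-\mathbf{px}=\sum_{l\ne b}|r_l-r_b|\,w_l|x_l-\xi_l|+r_b(y-\mathbf{wx}).$$

Since $|r_l-r_b|\ge r_b/K$, we get

$$\sum_{l\ne b}w_l|x_l-\xi_l|+(y-\mathbf{wx})<Kw_b.$$

The left side also bounds $w_b|x_b-\xi_b|$, because $\mathbf w\xi=y$. This proves (a).

In (b), part (a) gives $0<x_b<u_b$ at both capacities. Adding or removing one copy of $b$ then shows that $f^J(y)=f^J(y-w_b)+p_b$. Uniqueness gives the claim. ∎

**Lemma 3** *Let $J$ be unbounded and $K$-separated, let $b\in J$, and let $\mathbf x\in P^J$. Let $E\subset J$ consist of items of ratio less than $r_b$, and put $t=\sum_{l\in E}w_lx_l$.*

*(a) We have $t<Kw_b$.*

*(b) If $w_l\le w_b/K$ for all $l\in E$, then $t<w_b$.*

*(c) If $b$ is the best item of $J$, then $\mathbf x^J(y)=\mathbf x^J(y-w_b)+\mathbf e_b$ for all $y\ge Kw_b$.*

**Proof:** In a capacity $y\ge Kw_b$, items of ratio less than $r_b$ earn at most

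$$(1-1/K)r_by\le r_b(y-w_b)<\lfloor y/w_b\rfloor p_b.$$

This proves (a). It also shows that $\mathbf x^J(y)$ contains $b$ in (c), and (c) follows.

If (b) failed, a part of $\mathbf x$ supported in $E$ would have weight in $[w_b,(1+1/K)w_b]$. Its profit would be at most $(1-1/K^2)p_b$, so $\mathbf e_b$ would dominate it. ∎

## 3 A general upper bound on the number of crossings

Adding an item to a knapsack compares the old function with shifted copies of itself. We count how often the outcome of such a comparison changes.

Let $g$ be a nondecreasing function on the nonnegative integers, $\ell\ge1$ an integer, and $q>0$. Put

$$G(s)=g(s+\ell)-g(s)-q.$$

Call $s\ge1$ a **crossing** of $(g,\ell,q)$ if $G(s-1)G(s)<0$. Call an interval $[s,t]$ **undecided** if

$$g(s+\ell)-g(t)\le q\le g(t+\ell)-g(s). \tag{4}$$

By monotonicity, $G$ has constant sign on any interval that violates (4). In particular, $[s-1,s]$ is undecided whenever $s$ is a crossing.

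**Theorem 1** *Fix $g$, $\ell$ and integers $0\le s_0<\dots<s_m\le s_0+\ell$. Suppose that $\ln q$ has a density at most $\phi$, where $\phi\ge1$. Then the expected number of undecided intervals $[s_{k-1},s_k]$ is at most $7\phi$.*

**Proof:** Let $\Phi$ be the distribution function of $q$, and put

$$A_k=g(s_k+\ell)-g(s_0+\ell),\qquad B_k=g(s_0+\ell)-g(s_k).$$

Both sequences are nonnegative. The first is nondecreasing and the second is nonincreasing. The $k$-th interval is undecided with probability

$$\pi_k=\Phi(A_k+B_{k-1})-\Phi(A_{k-1}+B_k).$$

Let $h$ be the last index with $A_h\le B_h$. It exists because $A_0=0$. For $1\le k\le h$, write

$$\begin{aligned}\pi_k={}&[\Phi(A_k+B_{k-1})-\Phi(A_{k-1}+B_{k-1})]\\&+[\Phi(A_{k-1}+B_{k-1})-\Phi(A_k+B_k)]\\&+[\Phi(A_k+B_k)-\Phi(A_{k-1}+B_k)].\end{aligned}$$

The middle brackets telescope to at most 1. If $B_h=0$, then $A_h=0$ and the other brackets vanish. Otherwise (2) bounds each of them by $\phi(A_k-A_{k-1})/B_h$, so their total is at most $2\phi A_h/B_h\le2\phi$. Hence $\sum_{k\le h}\pi_k\le2\phi+1$.

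For $k\ge h+2$, reverse the indices and exchange the roles of $A$ and $B$. Since $B_{h+1}<A_{h+1}$, these terms also sum to at most $2\phi+1$. The term $k=h+1$, if present, is at most 1. The total is at most $4\phi+3\le7\phi$. ∎

The bound depends neither on the number of jumps of $g$ nor on their sizes.

For $l\in J$, call $y\ge1$ a **change** of $l$ in $J$ if $x^J_l(y-1)\ne x^J_l(y)$.

**Lemma 4** *(a) Suppose that the two multiplicities at a change $y$ are $a$ and $a-d$, where $d\ge1$. Then $s=y-aw_l$ is either $0$ or a crossing of $(f^{J\setminus\{l\}},dw_l,dp_l)$.*

*(b) Let $\mu,L$ be positive integers. The expected number of changes $y\le L$ of $l$ in $J$ at which both multiplicities are at most $\mu$ is at most $15\phi\mu H_\mu L/w_l$, where $H_\mu=\sum_{d=1}^{\mu}1/d$.*

**Proof:** (a) Clearly $s\ge0$. If $s\ge1$, both multiplicities are feasible at $y-1$ and at $y$. The best value with $a-d$ copies minus the best value with $a$ copies is $G(s-1)$ at $y-1$ and $G(s)$ at $y$. These two numbers have opposite signs.

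(b) At most $L/w_l$ changes have $s=0$. For the others, condition on all profits except $p_l$. Only $d\le\min\{\mu,L/w_l\}$ can occur. For each such $d$, Theorem 1 bounds the expected number of crossings in $[1,L]$ by

$$7\phi\lceil L/(dw_l)\rceil\le14\phi L/(dw_l).$$

Each crossing accounts for at most $\mu$ changes. Sum over $d$. ∎

## 4 Main components of the algorithm

An *operation* is an arithmetic operation on integers of polynomial length, or a comparison of two combinations of the profits with such integer coefficients. Put $\mathcal L=\log_2(2\mathbf{wu})$ in the bounded case and $\mathcal L=\log_2(2w_n)$ for UKP. For $0<\varepsilon<1$, put $\lambda=\log_2(2n\phi/\varepsilon)$.

### Compressed dynamic programming

Let $D^i$ be the word whose $y$-th letter is the vector $\mathbf x^i(y)-\mathbf x^i(y-1)$, and put $D=D^n$. The sum of the first $y$ letters of $D^i$ is $\mathbf x^i(y)$. In the bounded case all these words are given length $C=\mathbf{wu}$. For UKP they are infinite.

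We add one item at a time, as in [13], but store each word as a **grammar**, or straight-line program. This is a sequence of rules, each defining a symbol as a letter or as the concatenation of two earlier symbols. Its depth is the height of the derivation tree. We use three standard constructions [10].

- Store the length and the letter sum of each symbol. In a grammar of depth $h$, a prefix sum is then found by one descent, in $O(nh)$ operations.
- A suffix of $YZ$ is a suffix of $Z$, or a suffix of $Y$ followed by $Z$. Prefixes are symmetric. So any contiguous subword can be defined by $O(h)$ new rules, with depth at most $h$.
- A concatenation of $m$ symbols takes fewer than $m$ rules, and an $m$-th power takes $O(\log m)$ rules. Both add $O(\log m)$ to the depth.

### Branch-and-bound on the capacity

To list the crossings of $(g,\ell,q)$ in a range, cut the range into blocks of length at most $\ell$. Discard an interval if it violates (4), and otherwise bisect it. Test unit intervals directly.

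At a given depth, the intervals examined in a block belong to a partition that does not depend on $q$. By Theorem 1, a block costs $O(\phi\log(2\ell))$ evaluations of $g$ in expectation, and contains at most $7\phi$ crossings in expectation.

### 4.1 The algorithm outline

First find the least power of two $K\ge2$ for which $I$ is $K$-separated. For UKP, impose the bounds $u_i=\lfloor Kw_n/w_i\rfloor$. They do not affect capacities up to $Kw_n$, and the algorithm runs on this bounded instance.

Start from the all-zero word $D^0$, and perform the following steps for $i=1,\dots,n$.

**step 1** Compute the corners of $[1,i]$. Call a position $y\in[1,C]$ *near* if it lies within $(K+1)w_i$ of a corner, and *far* otherwise.

**step 2** For each corner $\gamma$ of $[1,i-1]$ and each $1\le d\le6K$, use branch-and-bound to list the crossings of $(f^{i-1},dw_i,dp_i)$ within $5Kw_i$ of $\gamma$.

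**step 3** Form the candidates $y=s+aw_i$, where $s$ is $0$ or a listed crossing, and $a\in[0,u_i]$ is an integer within $3K$ of $0$ or of $u_i$. Keep the near candidates that are changes of $i$ in $[1,i]$.

**step 4** Assemble $D^i$ as follows.

- Write the letter at each near change explicitly.
- Copy each remaining maximal interval of near positions from $D^{i-1}$.
- Fill a far interval between two corners by repeating the preceding $w_b$ letters, where $b$ is the critical item.
- Fill the far interval after the last corner with zeros.

Whenever $\mathbf x^i(y)$ is needed, try all feasible multiplicities $a$ of item $i$ with $|a-\xi^i_i(y)|<K$, and look up $\mathbf x^{i-1}(y-aw_i)$. This is correct by Lemma 2(a), since $w_b\le w_i$.

**Theorem 2** *Let the profits be $\phi$-smooth. The algorithm almost surely computes a grammar for $D$ in the bounded case. For UKP it yields grammars for words $U,V$ with $D=UVVV\cdots$.*

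*For every $0<\varepsilon<1$, with probability at least $1-\varepsilon$, it uses $\mathrm{poly}(n,\phi,1/\varepsilon,\mathcal L)$ operations and produces*

$$O\big(n^7\phi^3\varepsilon^{-3}\lambda(\lambda+\mathcal L)\big)$$

*rules. For the 0/1 problem, a simpler version uses $\mathrm{poly}(n,\phi,\mathcal L)$ operations in expectation.*

**Proof:**

*Step 3 finds every near change.* Let $y$ be a change within $(K+1)w_i$ of a corner $\beta$. Put $\alpha=\xi^i_i(\beta)\in\{0,u_i\}$. Then $\gamma=\beta-\alpha w_i$ is a corner of $[1,i-1]$.

The function $w_i\xi^i_i(\cdot)$ is 1-Lipschitz. By Lemma 2(a), the multiplicities of $i$ at $y-1$ and at $y$ therefore differ from $\alpha$ by at most $2K+2\le3K$. With $a,d,s$ as in Lemma 4(a), we obtain $d\le6K$ and

$$|s-\gamma|\le|y-\beta|+|a-\alpha|w_i\le5Kw_i.$$

Thus $y$ is a candidate.

*Step 4 is correct.* On an interval of positions containing no change, the multiplicity $a$ of $i$ is constant. There, letter $y$ of $D^i$ is letter $y-aw_i$ of $D^{i-1}$.

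If $y$ is far and lies between two corners, Lemma 2(b) applies to both $y$ and $y-1$. Hence letter $y$ equals letter $y-w_b$. The $w_b$ positions preceding such a far interval are near, so they have already been constructed. Beyond the last corner the solution is constant.

For UKP, let $U$ be the first $Kw_n$ letters of the computed word, and let $V$ be the last $w_b$ letters of $U$, where $b$ is the best item. Lemma 3(c) gives $D=UVVV\cdots$.

*Cost.* Fix a value of $K$. The intervals examined in step 2 are defined by the functions $f^{i-1}$ and the profits $p_i$. We can therefore count them whether or not the instance is $K$-separated.

Condition on $p_1,\dots,p_{i-1}$. This fixes $f^{i-1}$ and the $i$ corners of $[1,i-1]$. Each pair $(\gamma,d)$ needs $O(K/d)$ blocks. Summing over $\gamma$, $d$ and $i$, the expected number of listed crossings is $O(n^2\phi K\log K)$. The expected number of examined intervals obeys the same bound multiplied by $O(\log(Kw_n))$.

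Each crossing gives $O(K)$ candidates. Each stage adds $O(\log(2C))$ to the depth, so each piece in step 4 needs $O(n\log(2C))$ rules. The number of rules is thus bounded by a random variable of expectation

$$O\big(n^3\phi K^2\log K\,\log(2C)\big).$$

The number of operations is at most $\mathrm{poly}(n,K,\log(2C))$ times the number of examined intervals.

Let $K_0$ be the least power of two with $K_0\ge8n^2\phi/\varepsilon$. By (3), the algorithm chooses $K\le K_0$ with probability at least $1-\varepsilon/4$. Sum the two random counts over $K=2,4,\dots,K_0$, and apply Markov's inequality to each sum with failure probability $\varepsilon/4$. Since $\log(2C)=O(\lambda+\mathcal L)$ for these $K$, the bounds follow.

*The 0/1 problem.* No separation is needed. Treat all positions as near, and try both multiplicities in each look-up. Only $d=1$ occurs. As $f^{i-1}$ is constant from $(i-1)w_i$ on, all crossings lie in $i-1$ blocks. The expected total number of changes is at most

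$$\sum_{i=1}^n\big(1+7\phi(i-1)\big)\le4\phi n^2,$$

and the expected number of examined intervals is $O(\phi n^2\mathcal L)$. Each interval or change costs $\mathrm{poly}(n,\mathcal L)$ operations. ∎

### 4.2 Questions about all capacities

**Corollary 1** *On the event of probability $1-\varepsilon$ in Theorem 2, each of the following can be computed in a number of operations polynomial in $n,\phi,1/\varepsilon,\mathcal L$ and the length of the query. The query may depend on the profits.*

*(a) The optimal solution for a given capacity.*

*(b) The number of optimal states with weight in a given finite interval.*

*(c) The maximum of $\tau y+\mathbf q\,\mathbf x(y)$ over a given finite interval of capacities, for rational $\tau$ and $\mathbf q$.*

*(d) The largest difference, over all capacities, between the linear programming bound and $f$.*

*(e) For UKP, the periodicity level $y^*$.*

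**Proof:** Extract the relevant subword, using a power of $V$ if necessary. Part (a) is a prefix sum. For (b), store the number of nonzero letters of each symbol.

For (c), give a letter $\mathbf z$ the score $\tau+\mathbf{qz}$. For each symbol, store its total score, its largest prefix score, and the last position attaining it. The data for $YZ$ follow from those for $Y$ and $Z$.

Part (d) is the same computation with $\mathbf q=-\mathbf p$ and $\tau=r_b$, on each interval between corners. For UKP, Lemma 3(c) reduces it to the interval $[0,Kw_n]$. For (e), take the last maximizer of $-x_b(y)$ on that interval. ∎

Problem (c) includes the bilevel knapsack problem in which the leader chooses the capacity. Its decision version is $\Sigma_2^p$-complete in the worst case [7].

## 5 The number of dominance relations

A short grammar does not by itself bound $|\mathcal M|$, since many minimal dominated solutions might cluster at one change. We exclude this by showing that the profits of distinct optimal states are never very close. This section concerns UKP only.

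**Theorem 3** *Consider UKP with arbitrary positive integer weights and $\phi$-smooth profits. For every $0<\varepsilon<1$, with probability at least $1-\varepsilon$,*

$$|\mathcal S|=O(n^5\phi^3\varepsilon^{-3}\lambda),\qquad|\mathcal M|=O(n^{16}\phi^8\varepsilon^{-7}\lambda^3),$$

*and both sets can be computed in $\mathrm{poly}(n,\phi,1/\varepsilon,\mathcal L)$ operations. So can a test set with at most $|\mathcal S|+|\mathcal M|$ elements.*

We need three lemmas. Fix an integer $K\ge2$ and write $H=H_{K^2}$.

**Lemma 5** *Let $[j,k]$ be $K$-separated. Every difference of consecutive states of $P^{[j,k]}$ equals $\mathbf x'-\mathbf x$ for consecutive states $\mathbf x,\mathbf x'$ of some $P^{[j,i]}$ with $j\le i\le k$, such that exactly one of them contains item $i$ and $\mathbf{wx}'\le Kw_i$.*

**Proof:** Subtract from both states their componentwise minimum $\mathbf v$. This leaves $\mathbf x,\mathbf x'$ with disjoint supports. Let $i$ be the largest index in these supports. Both vectors lie in $P^{[j,i]}$ by Lemma 1(a).

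They are consecutive. Indeed, adding $\mathbf v$ to a solution lighter than $\mathbf x'$ and more profitable than $\mathbf x$ would contradict the consecutiveness of the original pair.

With $y=\mathbf{wx}'$, the two vectors are optimal at $y-1$ and at $y$. One of them avoids the best item of $[j,i]$, so Lemma 3(c) gives $y-1<Kw_i$. ∎

### 5.1 The density of optimal states

**Lemma 6** *Let $J=[j,i]$ and let $L\ge w_j$ be an integer. Define $N^J(L)$ to be the number of states of $P^J$ of weight at most $L$ if $J$ is $K$-separated, and $0$ otherwise. Then*

$$\mathbf E\,N^J(L)\le34n^2\phi K^2H\,L/w_j.$$

**Proof:** Suppose that $J$ is $K$-separated. We claim that each consecutive pair $\mathbf x,\mathbf x'$ is of at least one of three kinds:

(1) some coordinate changes between two values that are both at most $K^2$;

(2) $\mathbf x'-\mathbf x$ is a unit vector;

(3) the support of $\mathbf x'$ is a proper subset of the support of $\mathbf x$.

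Assume that the pair is not of kind (1). Among the coordinates that change, let $b$ have the greatest ratio, and let $E$ consist of the others.

Each $l\in E$ has multiplicity greater than $K^2$ in one of the two states. Lemma 3(a) then gives $w_l<w_b/K$. By Lemma 3(b), the part of either state supported in $E$ weighs less than $w_b$. Since $\mathbf x'$ is heavier than $\mathbf x$, it follows that $x'_b>x_b$.

Obtain $\mathbf z$ from $\mathbf x$ by deleting all items of $E$ and adding one copy of $b$. The deleted profit is less than $p_b$, so $\mathbf{pz}>\mathbf{px}$. Consecutiveness gives $\mathbf{wz}\ge\mathbf{wx}'$. But $\mathbf z\le\mathbf x'$, so $\mathbf z=\mathbf x'$.

If $E$ is empty, the pair is of kind (2). Otherwise the items of $E$ leave the support. No item enters it, because $x_b+1=x'_b>K^2$ implies $x_b>0$. The pair is then of kind (3), which proves the claim.

Now consider only states of weight at most $L$. Let $X$ be the number of pairs of kind (1). Lemma 4(b) gives $\mathbf EX\le15n\phi K^2HL/w_j$, without any assumption of separation. There are at most $L/w_j$ pairs of kind (2). At most $n$ pairs of kind (3) can follow one another. Therefore

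$$N^J(L)\le(n+1)(1+L/w_j+X).$$

Taking expectations proves the lemma. ∎

### 5.2 The spacing of optimal states

**Lemma 7** *Let $Q\ge2$. Consider the event that $I$ is $K$-separated and that, for some $j\le k$, two distinct states of $P^{[j,k]}$ differ in profit by less than $p_j/Q$. Its probability is at most $68n^4\phi^2K^3H^2/Q$.*

**Proof:** The two states can be taken consecutive. Apply Lemma 5 to obtain $i$, $\mathbf x$ and $\mathbf x'$. We have $i>j$, because consecutive states of $P^{\{j\}}$ differ in profit by $p_j$. Item $i$ occurs in an undominated solution on $[j,i]$, so

$$p_i\ge\lfloor w_i/w_j\rfloor p_j\ge\frac{p_jw_i}{2w_j}. \tag{5}$$

Put $J=[j,i-1]$. Let $a\in[1,K]$ be the nonzero multiplicity of $i$ in the pair. For some $\mathbf v\in P^J$ with $\mathbf{wv}\le Kw_i$, the pair has one of two forms:

$$\begin{aligned}&\mathbf x'=\mathbf v+a\mathbf e_i, &&\mathbf x=\mathbf x^J(\mathbf{wv}+aw_i-1);\\&\mathbf x'=\mathbf v, &&\mathbf x=a\mathbf e_i+\mathbf x^J(\mathbf{wv}-aw_i-1).\end{aligned}$$

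Fix $j$ and $i$, and condition on the profits in $J$. We need only consider outcomes in which $J$ is $K$-separated. There are then $N^J(Kw_i)$ choices of $\mathbf v$. The pair is determined by $\mathbf v$, $a$ and the choice of form, independently of $p_i$.

The inequality $0<\mathbf p(\mathbf x'-\mathbf x)<p_j/Q$ confines $p_i$ to an interval of length $p_j/(aQ)$. By (2), it holds together with (5) with probability at most $2\phi w_j/(aQw_i)$. Summing over the choices and using Lemma 6 gives

$$\frac{4\phi Hw_j}{Qw_i}\,\mathbf E\,N^J(Kw_i)\le\frac{136n^2\phi^2K^3H^2}{Q}.$$

There are at most $n^2/2$ pairs $j<i$. ∎

### 5.3 Proof of Theorem 3

Let $K$ be the least power of two with $K\ge8n^2\phi/\varepsilon$, and put

$$Q=\lceil272n^4\phi^2K^3H^2/\varepsilon\rceil.$$

Let $\Gamma$ be the set of pairs $(i,y)$ such that $y\le2Kw_i$ is a change of $i$ in $[1,i]$. Lemma 4(b), with $\mu=2K$, gives $\mathbf E|\Gamma|\le60n\phi K^2H$.

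By (3), Lemma 7 and Markov's inequality, the following hold together with probability at least $1-3\varepsilon/4$:

- $I$ is $K$-separated;
- for all $j\le k$, distinct states of $P^{[j,k]}$ differ in profit by at least $p_j/Q$;
- $|\Gamma|\le240n\phi K^2H/\varepsilon$.

Assume all three. Lemma 5 gives $|\mathcal S|\le|\Gamma|$.

*Each minimal dominated solution with two item types lies next to a change.* At most $n$ members of $\mathcal M$ use a single item type. Let $\mathbf m$ be any other member, and put $t=\mathbf{wm}$. Let $j$ be the smallest index in its support. Let $i$ be the least index such that $\mathbf m$ is supported in $[1,i]$ and $\mathbf m\notin P^{[1,i]}$. Then $j<i$.

By minimality, $\mathbf x^i(t-w_j)=\mathbf m-\mathbf e_j$. The solution $\mathbf z=\mathbf x^i(t)$ dominates $\mathbf m$, so their supports are disjoint. If $m_i>0$, then $z_i=0$. If $m_i=0$, then $\mathbf m\in P^{[1,i-1]}$, and so $z_i>0$. In both cases $z_i\ne m_i$. Hence there is a first change $y$ of $i$ in $[1,i]$ with $t-w_j<y\le t$.

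One of $\mathbf z$ and $\mathbf m-\mathbf e_j$ avoids the best item of $[1,i]$. By Lemma 3(c), $t-w_j<Kw_i$. Thus $(i,y)\in\Gamma$.

*Each change accounts for few solutions.* Put $a=x^i_i(y-1)$. By the choice of $y$, we have $a=m_i$. Let

$$J=[j,i-1],\qquad\mathbf v=\mathbf m-a\mathbf e_i,\qquad s=y-1-aw_i.$$

Then $\mathbf v\in P^J$. For $a>0$ this follows from the minimality of $\mathbf m$, and for $a=0$ from the choice of $i$. Moreover $\mathbf{wv}-w_j\le s<\mathbf{wv}$. The solution $\mathbf v-\mathbf e_j$ is thus feasible at capacity $s$, and

$$f^J(s)<\mathbf{pv}\le f^J(s)+p_j. \tag{6}$$

By the spacing property, at most $Q$ states of $P^J$ satisfy (6). The triple $(i,y,j)$ determines $a$ and $s$. Therefore

$$|\mathcal M|\le n+nQ|\Gamma|.$$

Since $K=O(n^2\phi/\varepsilon)$ and $H=O(\lambda)$, the stated bounds follow.

*Computation.* Apply Theorem 2 to each of the at most $n^2$ instances $[j,i]$, with failure probability $\varepsilon/(4n^2)$ each. The pairs of $\Gamma$ are the positions $y\le2Kw_i$ of $D^i$ whose letter has a nonzero $i$-th coordinate. They can be listed by storing the number of such letters in each symbol. States are listed in the same way, as the positions of nonzero letters.

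For each $(i,y)\in\Gamma$ and $j<i$, list the states $\mathbf v$ satisfying (6). Test whether $\mathbf v+a\mathbf e_i\in\mathcal M$, using at most $n+1$ look-ups.

For $\mathcal S$, keep the letters at those $(i,y)\in\Gamma$ for which $\mathbf x^i(y-1)$ and $\mathbf x^i(y)$ are also optimal on $I$ at $y-1$ and $y$. No difference is missed, because the argument of Lemma 5 shows that the pair with disjoint supports is consecutive in $P^I$ as well. Lemma 1(c) then gives the test set. ∎

**Remark 1** Write UKP as an equation by adding a slack variable. Its reduced Gröbner basis has one element for each componentwise minimal nonoptimal point [19]. Each such point is the negative part, slack included, of some vector in any test set. The basis therefore has at most $|\mathcal S|+|\mathcal M|$ elements, and Theorem 3 bounds its size.

**Remark 2** Theorem 3 also applies near every fixed instance. For $0<\sigma\le1$, the profits of any UKP instance can be increased by factors of at most $1+\sigma$ so that the new instance has a test set of size $\mathrm{poly}(n/\sigma)$. For any capacity, a feasible solution to which none of these moves applies is within a factor $1+\sigma$ of the original optimum.

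## 6 Which difficulties survive the perturbation?

**Example 1 (Exponentially many optimal states)** Let $w_i=2^{i-1}$, and let the $p_i$ be independent and uniform in $[5^i,2\cdot5^i]$. These profits are 2-smooth, and $p_{i+1}>2p_i$. So $\mathbf x(y)$ is the binary expansion of $y$ for all $y<2^n$, in both the 0/1 and the unbounded problem.

In the unbounded problem no item is collectively dominated, and $y^*=2^{n-1}-1$. An algorithm that lists the states up to $y^*$ lists $2^{n-1}$ of them. Compression is therefore necessary in Theorem 2.

**Example 2 (The dependence on $\phi/\varepsilon$)** Consider UKP with $\mathbf w=(W,W+1)$. Let $\ln p_1$ and $\ln p_2$ be independent and uniform in $[0,1/\phi]$. Take an integer $k$ with $\phi\le k\le W$. With $\theta=\phi\ln(1+1/k)\le1$, the event $1<p_2/p_1<1+1/k$ has probability $\theta-\theta^2/2\ge\phi/(4k)$.

On this event, for each $0\le a\le k$, the solution $(0,a)$ is feasible at capacity $(a+1)W$, and the only better solution is $(a+1,0)$. Every test set then has more than $k$ elements.

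Thus a bound on test sets that is independent of the weights must be $\Omega(\phi/\varepsilon)$ for small $\varepsilon$. Summing over $k$ shows that the expected size of a smallest test set is unbounded as $W$ grows. Theorem 3 therefore has no weight-independent version in expectation.

Our last result shows that a single constraint is essential, even if all coefficients are perturbed.

**Theorem 4** *Let $N\ge1$ be an integer. Consider the unbounded problem with two constraints and three items, of weights $(3,1)$, $(1,3)$, $(N,20N)$ and profits $1$, $1$, $5N$. Multiply these nine numbers by arbitrary factors in $[1,1.01]$. Then every test set valid for all real right-hand sides has at least $N/2$ elements.*

**Proof:** For an integer $t\in[0,N]$, put $\mathbf x=(t,0,1)$. Let $s$ be the largest integer with $sp_2<\mathbf{px}$, and put $\mathbf x'=(0,s,0)$. Then

$$(5N+t)/1.01-1\le s\le6.06N.$$

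Take as first capacity the first weight of $\mathbf x'$, and as second capacity the second weight of $\mathbf x$. Both solutions are feasible, because $1.01(N+3t)\le s$ and $3.03s\le20N$. So $\mathbf x'$ is not optimal.

The solution $\mathbf x'$ fills the first capacity, and item 2 has a better ratio than item 1 in that constraint. Every better solution therefore contains item 3. Two copies violate the second constraint, so such a solution has the form $(\alpha,\beta,1)$.

The second constraint gives $t-\alpha\ge2.9\beta$. Since $\mathbf{px}'\ge\mathbf{px}-p_2$, improving the profit requires $t-\alpha<1.01(\beta+1)$. Hence $\beta=0$ and $\alpha\in\{t-1,t\}$.

For each $t\in[0,N]$, the test set thus contains a vector with first coordinate $t-1$ or $t$. ∎

## 7 Conclusion

With $\phi$-smooth profits, a knapsack function may have exponentially many optimal states, but with high probability it is assembled from polynomially many pieces. Dynamic programming builds these pieces, and branch-and-bound finds where they meet. For UKP, the complete system of minimal dominance relations is then also of polynomial size, however large the weights are. If the profits of any instance are perturbed by an inverse-polynomial relative amount, then with high probability no capacity is hard.

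The results do not cover unperturbed subset-sum or strongly correlated instances, whose profits are exact functions of the weights. The exponents are large and have not been optimized, and we make no claim about practical running times. The true order of $|\mathcal M|$ remains open.
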